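# A CHAIN CONDITION FOR VOLLE'S SUBDIFFERENTIAL FORMULA IN POLAR TOPOLOGIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Volle expressed the ε-subdifferential of a lower semicontinuous hull as an outer limit, assuming that the coupling is jointly continuous. For a Banach space with its norm topology, we determine the polar topologies on the dual, symmetric or not, for which this formula holds for all functions. They are exactly those above which no infinite strictly increasing sequence of such topologies exists. They have the same convergent sequences as the norm, and the Mackey topology is one of them only in the reflexive case. A Fréchet space admits a compatible dual topology satisfying Volle's stable form of the Hiriart-Urruty and Phelps formula if and only if it is a reflexive Banach space. On the other hand, for every infinite-dimensional Banach space the hull formula holds for some possibly asymmetric polar topology strictly coarser than the norm. Under the continuum hypothesis this topology can be chosen locally convex whenever the dual contains some $\ell_r$, $1<r<\infty$, in particular in Hilbert space. The construction rests on a one-sided form of Kato's lemma.

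**Key words:** *subdifferential calculus, outer limit, polar topology, ascending chain condition, reflexivity, sublinear function*

**Mathematics Subject Classification:** *90C25, 49J52, 46A20, 46B10*

---

## 1 Setting and Basic Notions

Unless otherwise stated, $X$ is a real Banach space with norm topology $\tau$, closed unit ball $B$ and dual $Y$. We denote by $\Gamma_0(X)$ the set of proper l.s.c. convex functions on $X$. For $h:X\to\overline{\mathbb R}$, let $\overline h$ be its $\tau$-l.s.c. hull, $h^*=(\overline h)^*$ its conjugate, and
$$\partial_\epsilon h=\{(x,y)\in X\times Y:\ h(x)\in\mathbb R,\ h(x)+h^*(y)\le\langle x,y\rangle+\epsilon\}$$
the graph of its $\epsilon$-subdifferential. We call a topology $\nu$ on $Y$ *admissible* if
$$\partial_\epsilon\overline h=\bigcap_{\alpha>\epsilon}\tau\times\nu\text{-cl}\ \partial_\alpha h \tag{1.1}$$
for all $h:X\to\overline{\mathbb R}$ and all $\epsilon\ge0$. We call $\nu$ *compatible* if it is a locally convex vector topology and the dual of $(Y,\nu)$ is $X$.

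Volle [12, Theorem 2.2] proved that $\nu$ is admissible when the coupling is $\tau\times\nu$-continuous. When $\nu$ is also compatible, he obtained a stable form of the Hiriart-Urruty and Phelps formula [12, Corollary 4.1, with the names of the spaces exchanged]:
$$\partial(\phi+\psi)(x)=\bigcap_{\alpha>0}\ \bigcap_{U\in\mathcal N_\tau(x)}\nu\text{-cl}\bigcup_{u\in U}\big(\partial_\alpha\phi(u)+\partial_\alpha\psi(u)\big) \tag{1.2}$$
for all $x\in X$ and all $\phi,\psi\in\Gamma_0(X)$ whose domains meet.

Some assumption on $\nu$ is needed. Borwein, Fitzpatrick and Girgensohn [1] found, in every infinite-dimensional $X$, a function of $\Gamma_0(X)$ whose subdifferential is not closed for the product of the norm and bounded weak\* topologies. Norm $\times$ weak\* closedness does hold for maximal monotone operators whose domain has an interior point (Voisei; see [2, Corollary 3.4]). We keep all functions and ask how coarse $\nu$ can be.

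By a *gauge* we mean a function on $Y$ of the form
$$\sigma_K(y)=\sup_{x\in K\cup\{0\}}\langle x,y\rangle,\qquad K\subset X\text{ bounded}.$$
The set $\mathcal S$ of gauges is stable under sums, positive multiples, and suprema of families majorized by a multiple of the norm. For $q\in\mathcal S$, the set $K_q=\{x\in X:\langle x,\cdot\rangle\le q\}$ is bounded and convex, contains $0$, and satisfies $q=\sigma_{K_q}$. If $G$ is a weak\* closed subspace of $Y$ with annihilator $G_\perp\subset X$, then
$$\operatorname{dist}(\cdot,G)=\sigma_{B\cap G_\perp}. \tag{1.3}$$

An *ideal* is a set $\mathcal J\subset\mathcal S$ which contains all the functions $|\langle x,\cdot\rangle|$, is stable under sums, and contains every gauge majorized by one of its members. It defines a topology $\nu$ on $Y$ with neighbourhood base
$$\{v\in Y:\ p(v-y)<1\},\qquad p\in\mathcal J,$$
at $y$. Thus $y_i\to y$ if and only if $p(y_i-y)\to0$ for all $p\in\mathcal J$. We call $\nu$ a *one-sided polar topology*; see [4, 13] for asymmetric topologies of this kind. It lies between the weak\* and norm topologies. A gauge $q$ belongs to $\mathcal J$ exactly when $\{q<1\}$ is a neighbourhood of $0$, so ideals and their topologies are ordered in the same way.

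If $\mathcal J$ is *symmetric*, that is, stable under $p\mapsto p(-\,\cdot)$, then $\nu$ is a locally convex vector topology. In this way one obtains all topologies of uniform convergence on a family of bounded sets covering $X$. They include the bounded weak\* topology and all compatible topologies.

If the coupling is at most $1$ on $\delta B\times\{p<1\}$, then $\delta\|\cdot\|\le p$. Hence *the norm topology is the only one-sided polar topology covered by Volle's assumption*.

Given $\mathcal J$, we write $q\preceq q'$ when $q\le Cq'+p$ for some $C>0$ and $p\in\mathcal J$. Then $\{q\in\mathcal S:q\preceq q'\}$ is the smallest ideal containing $\mathcal J$ and $q'$. We say that $\mathcal J$ is *Noetherian* if there is no infinite strictly increasing sequence of ideals containing $\mathcal J$.

## 2 The Polar Topologies for Which the Formula Holds

Throughout this section, $\nu$ is the topology of an ideal $\mathcal J$. We first turn the chain condition into two estimates.

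**Lemma 2.1.** *Let $\mathcal J$ be Noetherian. Let $q_n\le\|\cdot\|$ be gauges, and let $\lambda_n\in(0,1]$ tend to $0$. Then $\sup_n\lambda_nq_n\preceq q_1+\dots+q_m$ for some $m$.*

*Proof.* The gauges $Q_k=\sup_n\lambda_n^{1/k}q_n$ are nondecreasing in $k$. The ideals $\{q:q\preceq Q_k\}$ cannot increase strictly at every step, so $Q_{k+1}\le CQ_k+p$ for some $k$, $C>0$ and $p\in\mathcal J$. Choose $m$ such that $C\lambda_n^{1/k}\le\frac12\lambda_n^{1/(k+1)}$ for $n>m$. Then
$$Q_{k+1}\le C(q_1+\dots+q_m)+\tfrac12Q_{k+1}+p.$$
Therefore $Q_1\le Q_{k+1}\le2C(q_1+\dots+q_m)+2p$. □

**Lemma 2.2.** *Let $\mathcal J$ be Noetherian and $q\in\mathcal S$. For $s\ge1$ put $q^{[s]}=\sigma_{(sK_q)\cap B}$. There are $C>0$ and $p\in\mathcal J$ such that*
$$q^{[s]}\le Cq+sp\qquad\text{for all }s\ge1. \tag{2.1}$$

*Proof.* Note that $q^{[s]}\le\|\cdot\|$, that $q^{[s]}\le sq$, and that $q^{[s]}$ is nondecreasing in $s$.

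We first find a constant $C$ such that, for each $s\ge1$, one has $q^{[s]}\le Cq+p_s$ for some $p_s\in\mathcal J$. If there is none, choose for each $n$ a number $s_n\ge1$ such that $q^{[s_n]}\le n^2q+p$ holds for no $p\in\mathcal J$. Lemma 2.1 gives $\sup_n n^{-1}q^{[s_n]}\le Dq+p$ for some $D>0$ and $p\in\mathcal J$. This is a contradiction for $n\ge D$.

Next we bound the $p_s$ uniformly. Let $K_q\subset RB$ and $M=2+CR$. By separation, every $x\in(sK_q)\cap B$ is a norm limit of sums $k_j+w_j$ with $k_j\in CK_q$ and $w_j\in K_{p_s}$. Eventually $\|w_j\|\le M$. Consequently
$$q^{[s]}\le Cq+p'_s,\qquad\text{where }p'_s=\sigma_{K_{p_s}\cap MB}\in\mathcal J\ \text{ and }\ p'_s\le M\|\cdot\|.$$

By Lemma 2.1, the gauge $p'=\sup_{n\ge1}2^{-n}p'_{2^n}$ belongs to $\mathcal J$. For $2^{n-1}\le s\le2^n$ we get
$$q^{[s]}\le q^{[2^n]}\le Cq+2^np'\le Cq+2sp'.$$
So (2.1) holds with $p=2p'$. □

The estimate (2.1) controls the coupling along approximate subdifferentials.

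**Lemma 2.3.** *Let $\mathcal J$ be Noetherian, $h:X\to\overline{\mathbb R}$ and $\alpha\ge0$. If a net $(x_i,y_i)$ in $\partial_\alpha h$ converges to $(x,y)$ for $\tau\times\nu$, then $\limsup_i\langle x_i,y_i\rangle\le\langle x,y\rangle$.*

*Proof.* Put $u_i=x_i-x$, $v_i=y_i-y$ and $t_i=\langle u_i,v_i\rangle$. Since
$$\langle x_i,y_j\rangle-\langle u_i,v_j\rangle=\langle x_i,y\rangle+\langle x,y_j\rangle-\langle x,y\rangle\longrightarrow\langle x,y\rangle,$$
we must show that $\limsup t_i\le0$. If this fails, we may assume that $t_i\ge c>0$ for all $i$.

For a fixed index $i_0$ we have
$$h(x_i)\ge\langle x_i,y_{i_0}\rangle-h^*(y_{i_0}),\qquad h^*(y_i)\ge\langle x_{i_0},y_i\rangle-h(x_{i_0}),$$
and both right-hand sides converge in $\mathbb R$. After passing to a tail, there is therefore $m\ge\alpha$ such that, for all $i,j$,
$$h(x_i)\ge-m,\quad h^*(y_j)\ge-m,\quad|\langle x_i,y_j\rangle-\langle u_i,v_j\rangle|\le m,\quad\|u_i\|\le c.$$
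Membership in $\partial_\alpha h$ gives $h(x_i)\le t_i+3m$ and $h^*(y_j)\le t_j+3m$. By the Fenchel inequality,
$$\langle u_i,v_j\rangle\le h(x_i)+h^*(y_j)+m\le t_i+t_j+7m\le Lt_it_j, \tag{2.2}$$
where $L=2/c+7m/c^2$.

Let $K\subset B$ be the set of all $u_i/t_i$, and let $q=\sigma_K$. Then $q(v_j)\le Lt_j$. Put $s_j=t_j/\|u_j\|\ge1$. Since $u_j/\|u_j\|\in(s_jK_q)\cap B$, inequality (2.1) yields
$$s_j\le q^{[s_j]}(v_j)\le CLt_j+s_jp(v_j).$$
Hence $1\le CL\|u_j\|+p(v_j)$. The right-hand side tends to $0$, a contradiction. □

Conversely, every infinite chain produces a counterexample. The form of the function below is borrowed from [1].

**Lemma 2.4.** *If $\mathcal J$ is not Noetherian, there is $h\in\Gamma_0(X)$ such that $(0,0)$ belongs to $\tau\times\nu\text{-cl}\ \partial h$ but not to $\partial h$.*

*Proof.* Let $\mathcal J\subset\mathcal J_1\subsetneq\mathcal J_2\subsetneq\cdots$ be ideals. Choose $q_n\in\mathcal J_{n+1}\setminus\mathcal J_n$ with $q_n\le2^{-n}\|\cdot\|$. The gauge $q=\sup_nq_n$ belongs to no $\mathcal J_n$. Fix $x_0\in X$ and $y_0\in Y$ with $\langle x_0,y_0\rangle=-1$.

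Consider the pairs $i=(m,p)$ with $m\ge1$ an integer, $p\in\mathcal J$ and $p\ge2|\langle x_0,\cdot\rangle|$, directed componentwise. The gauge $q_1+\dots+q_m+p$ lies in $\mathcal J_{m+1}$, so it does not majorize $q$. Hence there is $y_i$ with
$$(q_1+\dots+q_m+p)(y_i)<1=q(y_i).$$
It follows that $\sup_{n>m}q_n(y_i)=1$. Choose $n>m$ and $x_i\in K_{q_n}$ with $\langle x_i,y_i\rangle\ge1-1/m$. Then $\|x_i\|\le2^{-m}$ and $(x_i,y_i)\to(0,0)$ for $\tau\times\nu$. Moreover, for all $i,j$,
$$\langle x_i,y_j\rangle\le q(y_j)=1,\qquad\langle x_0,y_j\rangle\le\tfrac12.$$

Define $h\in\Gamma_0(X)$ by
$$h(x)=\max\Big\{1+\langle x,y_0\rangle,\ \sup_j\langle x,y_j\rangle\Big\}.$$
Since $h(x_0)\le\frac12<1=h(0)$, we have $(0,0)\notin\partial h$. On the other hand, $h^*(y_i)\le0$ and $h(x_i)\le1+2^{-m}\|y_0\|$. Thus $(x_i,y_i)\in\partial_{\alpha_i}h$ with $\alpha_i=1/m+2^{-m}\|y_0\|\to0$.

The Brøndsted–Rockafellar theorem [3] provides $(x'_i,y'_i)\in\partial h$ with $\|x'_i-x_i\|\le\sqrt{\alpha_i}$ and $\|y'_i-y_i\|\le\sqrt{\alpha_i}$. This net also tends to $(0,0)$ for $\tau\times\nu$. □

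These lemmas give the following criterion.

**Theorem 2.5.** *Let $X$ be a Banach space and $\nu$ the one-sided polar topology of an ideal $\mathcal J$. The following are equivalent:*

*i) $\nu$ is admissible;*

*ii) $\partial h$ is $\tau\times\nu$-closed for every $h\in\Gamma_0(X)$;*

*iii) $\mathcal J$ is Noetherian.*

*If $\nu$ is compatible, they are also equivalent to:*

*iv) (1.2) holds at every point for all $\phi,\psi\in\Gamma_0(X)$ whose domains meet.*

*Proof.* For $h\in\Gamma_0(X)$, formula (1.1) writes $\partial h$ as an intersection of closed sets, so i) implies ii). By Lemma 2.4, ii) implies iii).

Assume iii). The inclusion $\subset$ in (1.1) holds for the norm topology of $Y$ by Volle's theorem, and therefore for the coarser topology $\nu$. Let $(x,y)$ belong to the right-hand side and let $\alpha>\epsilon$. Take a net $(x_i,y_i)$ in $\partial_\alpha h$ converging to $(x,y)$. Since $\partial_\alpha h\ne\emptyset$, neither $\overline h$ nor $h^*$ takes the value $-\infty$. As $h^*$ is weak\* l.s.c., Lemma 2.3 gives
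$$\overline h(x)+h^*(y)\le\liminf_i\big(h(x_i)+h^*(y_i)\big)\le\langle x,y\rangle+\alpha.$$
Letting $\alpha\downarrow\epsilon$ proves i).

Now let $\nu$ be compatible. With $\psi=0$, formula (1.2) reduces to (1.1) for $h=\phi$ and $\epsilon=0$, so iv) implies ii). Conversely, assume i). The inclusion $\supset$ in (1.2) follows from $\partial_\alpha\phi(u)+\partial_\alpha\psi(u)\subset\partial_{2\alpha}(\phi+\psi)(u)$. The other inclusion follows from the formula of Hiriart-Urruty and Phelps [7],
$$\partial(\phi+\psi)(x)=\bigcap_{\alpha>0}w^*\text{-cl}\,\big(\partial_\alpha\phi(x)+\partial_\alpha\psi(x)\big),$$
because convex sets have the same closure for $\nu$ and for the weak\* topology. □

**Remark 2.6.** The formula for the hull of an infimal convolution in [12, Theorem 3.2] is deduced from (1.1) and from inclusions that involve no topology. It therefore holds for every Noetherian ideal.

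## 3 Lower Bounds and the Stable Sum Formula

An admissible polar topology must be close to the norm topology.

**Proposition 3.1.** *If $\nu$ is an admissible one-sided polar topology, every $\nu$-convergent sequence converges in norm.*

*Proof.* Otherwise, translation, extraction and normalization give unit vectors $y_n$ tending to $0$ for $\nu$, hence weak\*.

For each finite-dimensional subspace $G\subset Y$ one has $\operatorname{dist}(y_n,G)>1/3$ for large $n$. Indeed, if not, then along a subsequence there are $g_n\in G$ with $\|g_n-y_n\|\le1/3$ and $g_n\to g$. This gives $\|g\|\ge2/3$, whereas $g=w^*\text{-}\lim(g_n-y_n)$ gives $\|g\|\le1/3$.

Using (1.3), we can thus extract a subsequence and choose $x_n\in B$ inductively so that
$$\langle x_n,y_n\rangle>\tfrac13,\qquad\langle x_n,y_m\rangle=0\ \ (m<n),\qquad|\langle x_n,y_m\rangle|\le\tfrac1m\ \ (m>n).$$
Split $\mathbb N$ into infinite sets $N_1,N_2,\dots$. Let $\mathcal J_k$ consist of the gauges $q$ such that $q(y_m)\to0$ as $m\to\infty$ in $\bigcup_{l\ge k}N_l$. These ideals increase and contain the ideal of $\nu$. The gauge $\sigma_{\{x_n:\,n\in N_k\}}$ lies in $\mathcal J_{k+1}\setminus\mathcal J_k$, which contradicts Theorem 2.5. □

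**Remark 3.2.** By the Josefson–Nissenzweig theorem [5, Chapter XII], every infinite-dimensional dual space contains a weak\* null sequence of unit vectors. Such a sequence is null for the bounded weak\* topology, so Theorem 2.5 and Proposition 3.1 contain the result of [1] quoted in Section 1. They also exclude every first countable one-sided polar topology other than the norm topology.

For the Mackey topology we build the chain in another way.

**Lemma 3.3.** *If $X$ is not reflexive, the ideal $\mathcal J$ of the Mackey topology $\mu(Y,X)$ is not Noetherian.*

*Proof.* By a theorem of James [8], there are bounded sequences $(x_n)$ in $X$ and $(f_l)$ in $Y$ such that $\langle x_n,f_l\rangle$ equals $1$ for $l\le n$ and $0$ for $l>n$. A weak\* cluster point of $(f_l)$ vanishes on every $x_n$. Subtracting it, we may assume that $0$ is a weak\* cluster point of $(f_l)$. Then $0$ lies in the Mackey closure of the convex hull of each tail of $(f_l)$.

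Fix $0<a_1<a_2<\dots<1$ and put
$$q_k=\sigma_{\{a_kx_n-x_{n'}\,:\ n\le n'\}}.$$
It suffices to show that $q_{k+1}\preceq q_1+\dots+q_k$ fails for every $k$.

Let $p\in\mathcal J$ and $\eta=(a_{k+1}-a_k)/2$. Choose integers $N<N'$ and vectors
$$g\in\operatorname{conv}\{f_l:l\le N\},\qquad g'\in\operatorname{conv}\{f_l:N<l\le N'\}$$
with $p(g)<\eta$ and $p(-g')<\eta$. Set $y=g-(1-a_k)g'$, so that $p(y)<2\eta$.

The numbers $c_n=\langle x_n,y\rangle$ are nonnegative. They are nondecreasing up to $c_N=1$, then nonincreasing, and they equal $a_k$ for $n\ge N'$. Hence $a_jc_n\le c_{n'}$ whenever $j\le k$ and $n\le n'$. Thus $q_1(y)=\dots=q_k(y)=0$, while
$$q_{k+1}(y)\ge a_{k+1}c_N-c_{N'}=2\eta>p(y).\qquad\square$$

Formulas (1.1) and (1.2) also make sense for a Fréchet space $(X,\tau)$ with dual $Y$. Without normability they fail even for the core topology considered in [12, Section 1]. Its open sets are the sets equal to their algebraic interior, and it is finer than every vector topology.

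**Lemma 3.4.** *Let $(X,\tau)$ be a non-normable Fréchet space and $\nu$ the core topology of $Y$. There is $h\in\Gamma_0(X)$ such that $\partial h$ is not $\tau\times\nu$-closed.*

*Proof.* By Eidelheit's theorem [6], there is a continuous linear surjection $Q:X\to\mathbb R^{\mathbb N}$. It is open by the open mapping theorem. Denote its coordinate functionals by $e,f_1,g_1,f_2,g_2,\dots$.

Define $k$ on $\mathbb R^2$ by $k(s,t)=s^4/t^2$ for $t>0$, $k(0,0)=0$, and $k=+\infty$ elsewhere. It is the square of a nonnegative l.s.c. convex function, so it is l.s.c. and convex. Given $a>0$ and $0<b\le a^2/8$, put $\rho=a^2/(8b)$, $s=4\rho^2/a$ and $t=s^2/\rho$. Then
$$k(s,t)=\rho^2\ge1,\qquad\nabla k(s,t)=(a,-b). \tag{3.1}$$
Let
$$h(x)=\max\Big\{1+\langle x,e\rangle,\ \sup_nk\big(\langle x,f_n\rangle,\langle x,g_n\rangle\big)\Big\}.$$
We have $h(0)=1$, and $h(x_0)=0$ when $Qx_0=(-1,0,0,\dots)$. So $(0,0)\notin\partial h$.

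Let $U$ be a $\tau$-neighbourhood of $0$ and $V$ a core-open set containing $0$. For some $n$, the set $Q(U)$ contains all sequences supported by the two coordinates $f_n,g_n$. The set $V$ contains $af_n$ for some $a>0$, and hence contains $y=af_n-bg_n$ for some $b\in(0,a^2/8]$.

Take $(s,t)$ as in (3.1), and take $x\in U$ such that $Qx$ equals $(s,t)$ on these two coordinates and $0$ elsewhere. Then $h(x)=k(s,t)$, and (3.1) gives $y\in\partial h(x)$. Thus $\partial h$ meets $U\times V$. □

**Theorem 3.5.** *Let $(X,\tau)$ be a Fréchet space. The following are equivalent:*

*i) there is a compatible topology $\nu$ on its dual for which (1.2) holds at every point, for all $\phi,\psi\in\Gamma_0(X)$ whose domains meet;*

*ii) $X$ is isomorphic to a reflexive Banach space.*

*Proof.* Under ii), the dual norm topology is suitable by [12, Corollary 4.1]. Under i), the choice $\psi=0$ shows that $\partial\phi$ is $\tau\times\nu$-closed for every $\phi\in\Gamma_0(X)$. So $X$ is normable by Lemma 3.4. By Theorem 2.5 the ideal of $\nu$ is Noetherian, and hence so is the larger ideal of the Mackey topology. Lemma 3.3 gives reflexivity. □

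## 4 A One-Sided Form of Kato's Lemma

The chain condition involves asymmetric gauges even when $\nu$ is a vector topology. This section provides the tool for handling them.

Fix $1<r<\infty$. Let $\mathcal F$ be the set of infinite-dimensional linear subspaces of $\ell_r$ consisting of finitely supported sequences. For $F\in\mathcal F$ put
$$F^{(m)}=\{y\in F:\ y_k=0\text{ for all }k<m\}\in\mathcal F.$$
Write $F'\subset^*F$ if $F'^{(m)}\subset F$ for some $m$. This relation is transitive.

Let $q:\ell_r\to[0,\infty)$ be continuous and sublinear. We say that $q$ is

- *small* on $F$ if $\sup\{q(y):y\in F^{(m)},\ \|y\|\le1\}\to0$ as $m\to\infty$;
- *large* on $F$ if $q\ge c\|\cdot\|$ on $F^{(m)}$ for some $c>0$ and some $m$.

Both properties pass from $F$ to every $F'\subset^*F$.

**Theorem 4.1.** *Let $1<r<\infty$, let $q:\ell_r\to[0,\infty)$ be continuous and sublinear, and let $F\in\mathcal F$. Then $q$ is small or large on some $F'\in\mathcal F$ contained in $F$.*

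*Proof.* Suppose not. We may assume that $q\le\|\cdot\|$. Put $\hat q(y)=\max\{q(y),q(-y)\}$. If $\hat q$ were not large on $F$, there would be unit vectors $b_n\in F$ with successive supports and $\hat q(b_n)\le2^{-n}$. Then $q$ would be small on their span. So, after replacing $F$ by some $F^{(m)}$, we have $\hat q\ge c\|\cdot\|$ on $F$ with $c>0$.

An *$(M,\eta)$-chain* is a list $a_1,\dots,a_M$ of disjointly supported unit vectors such that, with $a_0=0$,
$$q(a_{k-1}-a_k)\le\eta\qquad(1\le k\le M).$$
We claim that every $F^{(m)}$ contains an $(M,\eta)$-chain, for all $M\ge1$ and $\eta>0$. For $M=1$ this holds because $q$ is not large on $F$.

Assume the claim for $M$. For each $n\ge1$, choose an $(M,2^{-n}\eta)$-chain $a^n_1,\dots,a^n_M$ in $F^{(m)}$, supported beyond all the earlier ones. For finitely supported $\lambda$, put $T_0\lambda=0$ and $T_k\lambda=\sum_n\lambda_na^n_k$. The maps $T_1,\dots,T_M$ are isometries for the $\ell_r$ norm. By sublinearity,
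$$q(T_{k-1}\lambda-T_k\lambda)\le\eta\qquad\text{if }\lambda\ge0,\ \|\lambda\|=1,\ 1\le k\le M. \tag{4.1}$$
The function $q$ is not large on the span of the vectors $a_1^{2j-1}-a_1^{2j}$. Hence there is a finitely supported $\mu$, with $\mu_{2j}=-\mu_{2j-1}$ for all $j$, such that
$$\|\mu^+\|=\|\mu^-\|=1,\qquad q(T_1\mu^+-T_1\mu^-)\le\eta.$$
Here $\mu^+$ and $\mu^-$ are the positive and negative parts of $\mu$. Together with (4.1), this shows that
$$T_1\mu^+,\ T_1\mu^-,\ T_2\mu^-,\ \dots,\ T_M\mu^-$$
is an $(M+1,\eta)$-chain in $F^{(m)}$. The claim follows.

Now take an $(M,\eta)$-chain in $F$ with $\eta=c/(2M)$. Since $q(-a_1)<c$, we have $q(a_1)\ge c$. Also $q(a_1-a_k)\le M\eta$ for every $k$. Therefore
$$Mc\le q(Ma_1)\le q\Big(\sum_{k=1}^Ma_k\Big)+\sum_{k=1}^Mq(a_1-a_k)\le M^{1/r}+\frac{Mc}2.$$
This is false for large $M$. □

**Remark 4.2.** For a seminorm, only the first paragraph of the proof is needed, and the statement is a form of a classical lemma of Kato [9]. The general case cannot be obtained by making $q$ almost constant on the sphere of a subspace, since $\ell_r$ is distortable [10].

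## 5 Admissible Topologies Strictly Coarser than the Norm

We now show that the lower bounds of Section 3 cannot be raised all the way to the norm topology. For each topology constructed below, the coupling is unbounded above on every neighbourhood of $(0,0)$, as observed in Section 1.

**Theorem 5.1.** *Let $X$ be a Banach space. Every one-sided polar topology on $Y$ other than the norm topology is contained in an admissible one that is still strictly coarser than the norm topology. In particular, such admissible topologies exist whenever $X$ is infinite-dimensional.*

*Proof.* By Zorn's lemma, an ideal not containing $\|\cdot\|$ lies in an ideal $\mathcal J$ that is maximal with this property. The only ideal strictly containing $\mathcal J$ is $\mathcal S$, so Theorem 2.5 applies. For the last assertion, start from the weak\* topology. □

This argument does not ensure that the maximal ideal is symmetric. We obtain a symmetric one from Theorem 4.1, by a transfinite diagonalization modelled on Rudin's construction of P-points [11].

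**Theorem 5.2.** *Assume the continuum hypothesis. Let $X$ be a Banach space whose dual $Y$ contains an isomorphic copy of $\ell_r$ for some $1<r<\infty$. Then $Y$ carries an admissible locally convex polar topology $\nu$ strictly coarser than the norm topology. If $X$ is moreover reflexive, then $\nu$ is compatible and (1.2) holds for all $\phi,\psi\in\Gamma_0(X)$ whose domains meet.*

*Proof.* Let $T:\ell_r\to Y$ be an isomorphic embedding. Since $\ell_r$ is separable, the continuum hypothesis allows us to list its continuous nonnegative sublinear functions as $(q_\xi)_{\xi<\omega_1}$. We construct $F_\xi\in\mathcal F$ such that $F_\xi\subset^*F_\zeta$ for $\zeta<\xi$, and such that $q_\xi$ is small or large on $F_\xi$.

Theorem 4.1 gives $F_0$. At a stage $\xi>0$, list the earlier subspaces as $G_1,G_2,\dots$, with repetitions if necessary. The intersection $G_1\cap\dots\cap G_n$ contains some $F_\zeta^{(m)}$, where $\zeta$ is the largest index involved, so it is infinite-dimensional. Choose nonzero vectors $b_n\in G_1\cap\dots\cap G_n$ with successive supports. Their span $F$ satisfies $F\subset^*G_n$ for every $n$. Theorem 4.1, applied to $q_\xi$ and $F$, provides $F_\xi$.

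Put
$$\mathcal J=\{q\in\mathcal S:\ q\circ T\text{ is small on some }F_\xi\}.$$
This set is symmetric and contains every gauge majorized by one of its members. It is stable under sums because the $F_\xi$ decrease for $\subset^*$. By construction, if $q\in\mathcal S\setminus\mathcal J$, then $q\circ T$ is large on some $F_\xi$. A function $|\langle x,T\,\cdot\rangle|$ is never large, so $|\langle x,\cdot\rangle|\in\mathcal J$ for all $x$. Thus $\mathcal J$ is a symmetric ideal. It does not contain the norm, because $T$ is an embedding.

Let $q\in\mathcal S\setminus\mathcal J$, with $q\le R\|\cdot\|$. There are $\xi$, $m$ and $c>0$ such that $q\ge c\|\cdot\|$ on the norm closure $G$ of $T(F_\xi^{(m)})$. The space $G$ is reflexive, so its unit ball is weak\* compact, and $G$ is weak\* closed by the Krein–Šmulian theorem. By (1.3), $d=\operatorname{dist}(\cdot,G)$ is a gauge. It belongs to $\mathcal J$ because it vanishes on $G$. For $y\in Y$ and $g\in G$,
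$$c\|y\|\le q(g)+c\|y-g\|\le q(y)+(R+c)\|y-g\|.$$
Hence $c\|\cdot\|\le q+(R+c)d$.

Every ideal strictly containing $\mathcal J$ therefore equals $\mathcal S$, and the topology $\nu$ of $\mathcal J$ is admissible by Theorem 2.5. If $X$ is reflexive, $\nu$ lies between the weak and norm topologies of $Y$. It is then compatible, and Theorem 2.5 gives (1.2). □

**Remark 5.3.** Theorem 5.2 applies to all infinite-dimensional Hilbert spaces, to $\ell_p$ and $L_p[0,1]$ for $1\le p<\infty$, and to $C[0,1]$. In particular, if ZFC is consistent, it cannot prove that joint continuity is necessary for (1.1) or (1.2), even for compatible topologies on $\ell_2$.

**Remark 5.4.** For even functions the continuum hypothesis is not needed: *the dual of every infinite-dimensional Banach space carries a locally convex polar topology, strictly coarser than the norm topology, for which (1.1) holds for all even $h$ and all $\epsilon\ge0$.*

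To see this, take $\mathcal J$ maximal among the symmetric ideals not containing the norm. The ideal generated by $\mathcal J$ and an even gauge is symmetric, so it is $\mathcal J$ or $\mathcal S$. The proof of Lemma 2.1 therefore applies to even gauges. So does that of Lemma 2.2, after replacing $p_s$ by $p_s+p_s(-\,\cdot)$. When $h$ is even, the Fenchel inequality at $-x_i$ shows that (2.2) also holds with $-u_i$ in place of $u_i$. We may then use the symmetric set $K=\{\pm u_i/t_i\}$ in Lemma 2.3, and conclude as in Theorem 2.5.

We do not know whether Theorem 5.2, which covers all functions, can be proved in ZFC alone.
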